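# Learning a Spectral Memory Graph from Many Images Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral memory graph answers an image with the normalized cut eigenvector of the subgraph that the image switches on. Cour and Shi gave guarantees for training such a graph on one image, and observed exponential convergence with $O(n)$ images on $n$ nodes. We show that the guarantees do not extend to $O(n)$ images in the worst case, even with $\pm1$ targets and at most five nodes per image. It is NP-hard to distinguish a training set that some graph stores exactly from one on which every real weight matrix has average error above a fixed constant. Deciding exact storage is $\exists\mathbb R$-complete. Some exactly storable sets have spurious local minima. On others, gradient flow from an open set of starting points converges no faster than $\tau^{-1-\delta}$ in time $\tau$, with $\delta$ arbitrarily small. On the positive side, for two images on different node sets, every local minimum with nonconstant eigenvectors has zero error.

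**Keywords:** learning spectral graph, normalized cuts, hardness of approximation, local minima, existential theory of the reals

## 1 Introduction

A memory becomes useful when it holds several things at once. In a distributed memory each connection serves many patterns, and a change that helps one pattern disturbs the others. An analysis of a single pattern cannot see this interference.

The spectral memory graph of Cour and Shi [7] is a memory of this kind. An image selects some nodes of a weighted graph, and the Normalized Cut (Ncut) eigenvector [15] of the selected subgraph labels them. The weights are trained to bring each eigenvector close to its target.

Earlier methods for learning spectral cuts fit a random walk matrix (Meila and Shi [14]) or approximate eigenvectors (Bach and Jordan [3]). Cour and Shi differentiate the eigenvector exactly; see also [6]. For one image they state two guarantees. The error has no spurious local minimum outside an exceptional set [7, Prop. 3.1]. A gradient trajectory that stays in a compact part of the domain converges exponentially fast [7, Prop. 4.2]. For $O(n)$ images they report exponential convergence as an empirical finding. The related inverse Fiedler vector problem [11] also concerns a single vector. We know of no earlier lower bound for training with several images.

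We show that overlapping images can force the weights to solve systems of polynomial equations. The encoding fixes, up to scale, every weight that enters the error. It also survives small errors, even when the learner may use negative or badly scaled weights. These two properties give hardness of approximation, spurious local minima and slow convergence. All results concern the setting of [7] in which the entries of the weight matrix are trained freely.

Sec. 2 builds the encoding. Sec. 3 draws its consequences for the error energy, and Sec. 4 for gradient descent. Sec. 5 compares with neural networks, and Sec. 6 concludes. Proofs are in the appendix.

## 2 Encoding Arithmetic with Spectral Graph Cuts

Let $W=(w_{ij})$ be a real symmetric $n\times n$ matrix. We call its diagonal entries *loops*. An *image* is a node set $S$ with a nonconstant target $t\in\{\pm1\}^S$. We write it as $(A\,|\,B)$, listing the two sides of $t$. It selects the principal submatrix $W_S$, with degree matrix $D_S=\operatorname{diag}(W_S\mathbf 1)$.

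We say that $W$ *stores* the image if $D_S>0$, the second largest eigenvalue of $W_SX=\lambda D_SX$ is simple, and its eigenvector is $t$. An entry of $W$ is *used* by a training set if it lies in one of the selected submatrices.

For $i\in S$, let $\mathrm{in}_i$ be the total weight from $i$ to its own side, loop included. Let $\mathrm{out}_i$ be the total weight to the other side. The equation $W_St=\lambda D_St$ reads

$$(1-\lambda)\,\mathrm{in}_i=(1+\lambda)\,\mathrm{out}_i\qquad(i\in S).\tag{1}$$

This is a case of the description of piecewise constant eigenvectors in [14]. If $\lambda\ne1$, then also $t^TD_S\mathbf 1=0$, which is the balance condition

$$\sum_{i\in A}\mathrm{in}_i=\sum_{i\in B}\mathrm{in}_i.\tag{2}$$

We use three shapes of image: *pairs* $(i\,|\,j)$, *squares* $(ij\,|\,kl)$ and *pentads* $(123\,|\,45)$. Each construction comes with intended weights. All intended loops are $0$.

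### 2.1 Case 1: Copying a Weight

For disjoint triples $T,T'$, the *block* $[T\,|\,T']$ consists of the nine squares with one side in $T$ and the other in $T'$.

Let $ij$ and $kl$ be two edges and $\sigma_1\sigma_2$ a third, called the *master edge*. Suppose that $i,k\notin\{j,l,\sigma_1,\sigma_2\}$. A *wire* between $ij$ and $kl$ has five new nodes $p_1,p_2,p_3,q_1,q_2$ and three blocks:

$$[\,i\,p_1p_2\,|\,j\,q_1q_2\,],\qquad[\,k\,p_1p_2\,|\,l\,q_1q_2\,],\qquad[\,p_1p_2p_3\,|\,q_1\sigma_1\sigma_2\,].$$

Edges within a side have intended weight $27$. Edges across, including $ij$ and $kl$, have a common intended weight in $(0,27)$. Every edge used by the wire, other than the three given ones, contains a new node.

### 2.2 Case 2: Comparing Two Ratios

Call a triple $(a,b,c)$ of positive numbers *proper* if $c^2<4ab$. Given such a triple and $r\ge1$, we weight a pentad by

$$\begin{pmatrix}w_{14}&w_{15}\\w_{24}&w_{25}\\w_{34}&w_{35}\end{pmatrix}=\begin{pmatrix}a&b\\b&a\\c&c\end{pmatrix},\qquad\begin{aligned}w_{13}=w_{23}&=rc,\\w_{12}&=r(a+b-c),\\w_{45}&=r(a+b+c).\end{aligned}\tag{3}$$

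Then $\mathrm{in}_i=r\,\mathrm{out}_i$ at all five nodes. The triangle $123$ records the ratio $(a+b):c$. Two pentads sharing this triangle therefore impose

$$(a+b)\,c'=(a'+b')\,c.\tag{4}$$

### 2.3 Case 3: Systems of Equations

A *system* $\Phi$ is a list of equations (4) in which each of the six slots holds a variable or one of the constants $1,3$. Each equation contains a variable, and each variable occurs in an equation. A solution is *good* if all its triples $(a,b,c)$ and $(a',b',c')$ are proper and have sum at most $9$. We need three instances of (4):

| Equation | $(a,b,c)$ | $(a',b',c')$ |
|---|---|---|
| $z=(x+y)/2$ | $(x,y,z)$ | $(1,1,1)$ |
| $xy=1$ | $(1,x,1)$ | $(1,y,y)$ |
| $z=xy$ | $(x,x,z)$ | $(1,1,y)$ |

Their solutions in $[\frac12,2]$ are good, provided $y<2$ in the last row. The first row with $(1,3,2)$ is also good, and defines the constant $2$. From it we obtain $\frac12$ and every dyadic number in $[1,2]$ as auxiliary variables.

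Give each variable $x$ a *value edge*, of intended weight $x$, and a *unit edge*, of intended weight $1$. These are the *terminal edges*. They may share nodes. They are distinct, except that variables may share a unit edge. Let $\xi(W)$ be the vector of ratios of value weight to unit weight.

For each equation we build a *cell* on new nodes, attached to the terminal edges of its variables.

1. Take four disjoint edges $g_0,\dots,g_3$ of intended weights $1,3,9,27$. All wires of the cell have master edge $g_3$. Wire the unit edges of the variables to $g_0$.
2. For $j=0,1,2$, form a pentad from a new triple and the edge $g_{j+1}$. Wire its other nine edges to $g_j$. This is (3) with $a=b=c=3^j$ and $r=1$.
3. Form a new pentad with intended weights (3) for $(a,b,c)=(1,3,1)$ and $r=1$. Wire each edge except $45$ to $g_0$ or $g_1$, according to its intended weight.
4. Form pentads $(123\,|\,45)$ and $(123\,|\,4'5')$ on seven new nodes. Wire $45$ and $4'5'$ to $g_2$. Wire the twelve edges across to value edges, $g_0$ or $g_1$, as (3) prescribes for the two triples of the equation. The triangle has intended weights
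$$w_{13}=w_{23}=\frac{9c}{a+b+c},\qquad w_{12}=9-2w_{13}.\tag{5}$$
5. Add the pair $(i\,|\,j)$ for every edge $ij$ used so far.

A wired edge has at most one endpoint in $g_3$. That endpoint takes the role of $j$ or $l$ in Sec. 2.1.

Let $\mathcal T(\Phi)$ be the union of the cells. Its numbers of nodes and images are both proportional to the number of equations. Let $W(\xi)$ be the matrix of intended weights for the values $\xi$, with unused entries set to $1$.

## 3 Error Energy with Several Targets

**Definitions.** Following [7], $W$ is *admissible* for an image $I=(S,t)$ if $D_S>0$, the second eigenvalue $\lambda_I$ is simple, and its eigenvector is not orthogonal to $t$. Let $X_I$ be the unit eigenvector with $X_I^Tt>0$. Put $\hat t=t/\|t\|$ and

$$\mathcal E_I(W)=\tfrac12\|X_I-\hat t\|^2\in[0,1),\qquad \mathcal E=\sum_I\mathcal E_I.$$

If $W$ is not admissible for $I$, we set $\mathcal E_I=1$. Thus $\mathcal E(W)=0$ exactly when $W$ stores every image. The energy is invariant under positive scaling. It is analytic on the open set $\Omega$ of matrices admissible for all images. Local minima and gradient flows are taken in $\Omega$.

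**Lemma 3.1 (Low energy forces a solution)** *For the training set $\mathcal T(\Phi)$:*

*(a) If $\xi$ is a good solution of $\Phi$, then $W(\xi)$ is nonnegative and has energy $0$.*

*(b) If real symmetric matrices $W^{(k)}$ have energy tending to $0$, then a subsequence of $\xi(W^{(k)})$ converges to a nonnegative solution of $\Phi$.*

*(c) Suppose all variables share one unit edge. If $\mathcal E(W)=0$ and $\xi(W)$ is positive, then $W$ agrees on the used entries with a positive multiple of $W(\xi(W))$.*

Part (b) needs care, because (1) says nothing about the edges across when they dominate the edges within the sides. The proof controls this case with a trace inequality, using the fact that $\lambda$ is the *second* eigenvalue.

**Theorem 3.2 (Training is hard, even approximately)** *There is a constant $\kappa>0$ with the following properties, for training sets of $m=O(n)$ images of at most five nodes each.*

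*(a) It is NP-hard to distinguish the case where a nonnegative $W$ has $\mathcal E(W)=0$ from the case where every real symmetric $W$ has $\mathcal E(W)\ge\kappa m$. This holds even if each node lies in a bounded number of images.*

*(b) Deciding whether some $W$ has $\mathcal E(W)=0$ is $\exists\mathbb R$-complete.*

Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to solvability of polynomial equations and inequalities over the reals. By (a), unless P = NP, no polynomial-time learning rule reaches average error $\kappa/2$ on all exactly storable training sets.

We turn to local minima. Here the one-image guarantee does extend some way.

**Proposition 3.3 (Two images create no spurious minimum)** *Let $W\in\Omega$ be a local minimum of $\mathcal E$ at which no $X_I$ is constant. If an image contains a node that lies in no other image, then $W$ stores it. If the training set consists of two images with different node sets, then $\mathcal E(W)=0$.*

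Constant eigenvectors, for which $\lambda_I=1$, have to be excluded even for one image, since they remain constant under perturbation. The value $\lambda_I=-1$, excluded in [7, Prop. 3.1] and taken by our pairs at the intended weights, needs no exclusion.

**Theorem 3.4 (Spurious minima for storable data)** *There is $\kappa'>0$ such that, for infinitely many $n$, some training set of $m=O(n)$ distinct images of at most five nodes has the following properties. A nonnegative matrix stores it. Its energy has a local minimum of value at least $\kappa'm$. From a nonempty open set of starting points, the gradient flow never brings the energy below $\kappa'm$.*

The proof encodes a system with two solutions, and adds one square that only one of them stores.

## 4 Gradient Descent with Several Targets

Consider the flow $dW/d\tau=-\nabla\mathcal E(W)$ for the Frobenius inner product. One might hope that exponential convergence survives for those trajectories that do reach zero energy inside $\Omega$. It does not, and we can determine the exponent that replaces it.

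**Theorem 4.1 (The worst-case rate exponent is 1)**

*(a) For any training set, a trajectory that stays in a compact subset of $\Omega$ and has $\mathcal E\to0$ satisfies $\mathcal E=O(\tau^{-1-\delta})$ for some $\delta>0$.*

*(b) For each $k\ge1$ there is a training set of $\Theta(k)$ images of at most five nodes, on $\Theta(k)$ nodes, with the following property. Every trajectory from a certain nonempty open set converges to a matrix that stores all images, and satisfies, for some $c>0$,*

$$\mathcal E(W(\tau))\ \ge\ c\,(1+\tau)^{-1-1/(2^k-1)}.$$

Part (a) is the usual consequence of Łojasiewicz's inequality [12]. Part (b) encodes repeated squaring, the standard source of large Łojasiewicz exponents (see [9]).

## 5 Comparison with Neural Network Training

Blum and Rivest [5] proved that training a small threshold network is NP-complete. Abrahamsen, Kleist and Miltzow [2] and Bertschinger et al. [4] proved $\exists\mathbb R$-completeness for neural networks. We follow their plan of reducing from the addition and inversion constraints of [1]. Hardness for $\exists\mathbb R$ has also been studied for continuous clustering [13], where the clusters themselves are hard to determine. In our instances, retrieval is an eigenproblem of order at most five, and all the difficulty lies in training.

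A spectral memory graph gives a reduction little to work with. The inputs are subsets and the targets are signs, so the data carry no numerical constants. All connections are trainable, so there is no architecture to choose. Multiplication comes from the eigenvalue in (1), which the rows of an image must share. Constants come from the sizes of the two sides in (2).

## 6 Conclusion

Apart from constant eigenvectors, spurious local minima are absent for two images on different node sets, and for any number of images that each have a node of their own. For general training sets of linear size, neither guarantee of [7] holds, and approximate training is NP-hard.

These are worst-case statements, consistent with the experiments of [7], and we have not estimated $\kappa$ or $\kappa'$. They concern the eigenvector error rather than the thresholded labels. The least number of images in a storable set with a spurious minimum, again with nonconstant eigenvectors, lies between three and an absolute constant. We leave its value open.

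## 7 Appendix

**Proof of Lemma 3.1(a).** A pair with zero loops and a positive edge is stored.

Consider a square with weight $H$ within the sides and weight $v\in(0,H)$ across. Its eigenvalues are $1$, then $(H-2v)/(H+2v)$ with eigenvector $t$, then $-H/(H+2v)$ twice. So it is stored.

In a pentad (3) all edges are positive, since $c<2\sqrt{ab}\le a+b$. By (1), $t$ has eigenvalue $(r-1)/(r+1)\in[0,1)$. It remains to show that the other three nontrivial eigenvalues are negative. In the basis $e_1-e_2,\ e_4-e_5$, the quadratic form of $W_S$ is

$$-2\begin{pmatrix}w_{12}&b-a\\b-a&w_{45}\end{pmatrix}.$$

This is negative definite, because $w_{12}w_{45}\ge(a+b)^2-c^2>(a-b)^2$. The vector $f=(c,c,-a-b,0,0)$ has $f^TW_Sf=-2rc^2(a+b+c)<0$. It is $W_S$-orthogonal to the first two vectors, by the symmetry $(12)(45)$. So $W_S$ is negative definite on a three-dimensional space, and the pentad is stored.

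Finally, when (4) holds, the triangle (5) agrees with (3) for both pentads of step 4, with $r=9/(a+b+c)\ge1$ and $r'=9/(a'+b'+c')\ge1$. $\square$

**Proof of Lemma 3.1(b) and (c).** Fix a cell. Scale each $W^{(k)}$ so that the largest absolute value of an entry used by the cell is $1$. Pass to a subsequence on which these entries converge and all images are admissible.

*Signs and balance.* A pair with degrees $d_i,d_j$ has eigenvalues $1$ and $1-w_{ij}(1/d_i+1/d_j)$. The eigenvector for $1$ is orthogonal to the target. Admissibility therefore gives, for every used edge,

$$w_{ij}>0,\qquad w_{ii}+w_{ij}>0.\tag{6}$$

So in each image $D_S-W_S$ is the Laplacian of a connected graph with positive edges. Hence $\lambda_I<1$ and $X_I^TD_S\mathbf 1=0$. Since $X_I\to\hat t$, the limit satisfies (2) for every image.

For a pair, (2) says that the two loops agree. The cell is connected, so in the limit all its loops have a common value $\ell$.

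*The eigenvalue equation.* Take an image with $s\in\{4,5\}$ nodes. Before passing to the limit, put

$$\gamma_i=\sum_{j\in S\setminus i}(w_{ii}+w_{ij})=d_i+(s-2)w_{ii}>0.$$

The trace of $D_S^{-1}W_S$ gives

$$1+(s-1)\lambda_I\ \ge\ \sum_i\frac{w_{ii}}{d_i}=\frac1{s-2}\Big(\sum_i\frac{\gamma_i}{d_i}-s\Big).$$

For a pentad this yields $\lambda_I\ge-2/3$. For a square it yields $6(1+\lambda_I)\ge\sum_i\gamma_i/d_i$. Pass to a subsequence on which $\lambda_I$ converges. If its limit exceeds $-1$, the limit of the eigenvalue equation is

$$\mathrm{out}_i=\rho\,\mathrm{in}_i\quad(i\in S),\qquad\text{for some }\rho\in[0,\infty).\tag{7}$$

Otherwise the image is a square, and $\gamma_i\to0$ because $d_i\le4$. By (6), its six edges then all tend to $-\ell$.

From now on, weights refer to the limit.

*Wires.* In a square $(ij\,|\,kl)$, (2) gives $w_{ij}=w_{kl}$. So the four numbers $\mathrm{in}$ are equal. In both cases above, the four numbers $\mathrm{out}$ are then equal too. This gives $w_{ik}=w_{jl}$ and $w_{il}=w_{jk}$. In both cases, also, $\ell=w_{ij}=0$ forces all six edges to vanish.

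In a block it follows that the six edges within the sides are equal, and that any two disjoint edges across are equal. Disjointness connects the nine edges across, so all nine are equal. The three blocks of a wire share the edges $p_1p_2$ and $p_1q_1$. Hence all edges across in the wire are equal, including the two wired edges, and all edges within its sides equal the master edge.

*Constants.* Let $u_j$ be the weight of $g_j$. For the pentads of step 2, (2) reads $3\ell+6u_j=2\ell+2u_{j+1}$, so

$$u_{j+1}=3u_j+\ell/2.$$

In the pentad of step 3, rows 1 and 3 of (7) give

$$(u_0+u_1)(\ell+2u_0)=2u_0(\ell+u_0+u_1),$$

that is, $\ell(u_1-u_0)=0$. If $u_1=u_0$, then $\ell=-4u_0$, and the limit of (6) forces $u_0=\ell=0$. So in either case $\ell=0$ and $u_j=3^ju_0$.

Suppose $u_0=0$. Then the master edge vanishes, and so does every edge of every wire. The remaining edges are the edge $45$ of step 3 and the triangle of step 4. They vanish by (2) and nonnegativity. This contradicts our scaling. Hence $u_0>0$, and we rescale to $u_0=1$.

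*The equation.* The unit edges have limit $1$, so the coordinates of $\xi(W^{(k)})$ in this cell converge to nonnegative values. For the two pentads of step 4, (7) gives

$$(a+b,\,a+b,\,2c)=\rho\,(\mathrm{in}_1,\mathrm{in}_2,\mathrm{in}_3),\qquad(a'+b',\,a'+b',\,2c')=\rho'\,(\mathrm{in}_1,\mathrm{in}_2,\mathrm{in}_3).$$

Equation (4) follows. The vector $\xi$ does not depend on scaling, so treating the cells one after another proves (b).

For (c), apply the argument to a constant sequence. The common unit edge gives all cells the same scale. By (2), the edge $45$ of step 3 has weight $5$, and in step 4 we have $\mathrm{in}_1+\mathrm{in}_2+\mathrm{in}_3=18$. Positivity gives $\rho>0$, so the triangle is (5). Every used entry now has its intended value. $\square$

**Proof of Theorem 3.2(a).** We use the following form of the PCP theorem [8]. For some $\eta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses. This holds when each clause has three distinct variables and each variable occurs five times.

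Represent a Boolean variable and its negation by $x,\bar x$, with $x\bar x=1$ and $(x+\bar x)/2=5/4$. These equations force $\{x,\bar x\}=\{2,\frac12\}$. We read $2$ as true.

Let $R(x,y,z)$ mean that exactly one of three literals is true. It is equivalent to $x+y=\bar z+\frac12$. This is (4) for the triples $(x,y,\frac12)$ and $(\bar z,\frac12,\frac12)$, which are proper and have sum below $9$. A clause $x\vee y\vee z$ holds exactly when new Boolean variables $y_1,\dots,y_4$ can be chosen to satisfy

$$R(\bar x,y_1,y_2),\qquad R(y_2,y,y_3),\qquad R(y_3,y_4,\bar z).$$

For each clause $C$, let $\Phi_C$ consist of these equations, the equations making all seven variables Boolean, and its own copies of the constants. Let $\Phi$ be the union of the $\Phi_C$, with separate cells for each clause and all terminal edges disjoint. Then $m$ and $n$ are proportional to the number $N$ of clauses, and each node lies in boundedly many images.

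A satisfying assignment gives a good solution of $\Phi$, and hence a nonnegative matrix of energy $0$.

Conversely, given any $W$, call $x$ true if $\xi_x(W)$ is defined and exceeds $5/4$. Up to renaming there are finitely many systems $\Phi_C$. By Lemma 3.1(b) there is therefore an absolute constant $\varepsilon>0$ such that this assignment satisfies $C$ whenever the energy of $\mathcal T(\Phi_C)$ is below $\varepsilon$. An image lies in at most five of the sets $\mathcal T(\Phi_C)$. So if every assignment violates $\eta N$ clauses, then $\mathcal E(W)\ge\varepsilon\eta N/5\ge\kappa m$. $\square$

**Proof of Theorem 3.2(b).** For membership, quantify existentially over $W$ and over a $D_S$-orthonormal eigenbasis with ordered eigenvalues for each image.

For hardness we use [1]: it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[\frac12,2]$.

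Write $x=1$ as $x=(1+1)/2$. Write $x+y=z$ as $v=(x+y)/2$ and $z=2\cdot v$, where $v\le1$ at any solution in the range. To enforce the range of a variable $x$, add new variables with

$$x\bar x=1,\qquad u\bar u=1,\qquad\frac12\Big(\frac{x+\bar x}2+\frac{u+\bar u}2\Big)=\frac98.$$

A nonnegative solution has $u+\bar u\ge2$. Hence $x+1/x\le5/2$, and $x\in[\frac12,2]$. Conversely, every $x$ in this range extends to a solution in the range.

So a solvable instance gives a good solution of our system, and an unsolvable one gives no nonnegative solution. Lemma 3.1 completes the reduction. $\square$

**Proof of Proposition 3.3.** Fix an image and drop its index. Put $Q=\lambda D_S-W_S$ and $h=\hat t-(\hat t^TX)X$. There is a unique $Z$ with $QZ=h$ and $Z^TD_SX=0$. The image is stored exactly when $Z=0$.

For a symmetric direction $U$, put $Q_U=\lambda\operatorname{diag}(U_S\mathbf 1)-U_S$. Differentiating $QX=0$ and pairing with $Z$ gives the gradient formula of [7]:

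$$d\mathcal E_I(U)=Z^TQ_UX.$$

For $U_{ii}=e_ie_i^T$ and $U_{ij}=e_ie_j^T+e_je_i^T$ we have

$$Q_{U_{ii}}f=(\lambda-1)f_ie_i,\qquad Q_{U_{ij}}f=(\lambda f_i-f_j)e_i+(\lambda f_j-f_i)e_j.$$

Since $\lambda\neq1$ and $X\ne0$, the vectors $Q_UX$ span $\mathbb R^S$. So, given $X$ and $\lambda$, the differential $d\mathcal E_I$ determines $Z$.

Let $v$ lie in this image only, and let $U$ be supported on row and column $v$. Criticality gives

$$Z^TQ_UX=0.\tag{8}$$

We next move along a flat direction, a device familiar from linear networks [10]. Suppose $Q_UX=0$. For small $s$, the matrix $W+sU$ has the same $X$, $\lambda$ and energy as $W$, so it is also a local minimum. The differentials of the other images have not changed. Hence $d\mathcal E_I$ and $Z$ have not changed, and $(Q+sQ_U)Z=h$. Thus

$$Q_UX=0\ \Longrightarrow\ Q_UZ=0.\tag{9}$$

Taking $U=U_{vv}$ gives $Z_v=0$, by (8) if $X_v\ne0$ and by (9) otherwise. Suppose $Z_j\ne0$ for some $j$. Then (8) for $U_{vj}$ gives $\lambda X_j=X_v$, so $Q_{U_{vj}}X=(\lambda X_v-X_j)e_v$.

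If $X_v\neq0$, or if $X_v=X_j=0$, then some $U=U_{vj}+cU_{vv}$ has $Q_UX=0$. But $(Q_UZ)_v=-Z_j\ne0$, contradicting (9).

In the remaining case $X_v=0$ and $\lambda=0$. For $U=\sum_{k\ne v}c_kU_{vk}$ and $f\in\{X,Z\}$, we then have $Q_Uf=-(\sum_kc_kf_k)e_v$. By (9), $Z$ is a multiple of $X$. Since $Z^TD_SX=0$, it vanishes, again a contradiction. So $Z=0$ and the image is stored.

Of two images with different node sets, one has a node of its own. It is stored, so its differential vanishes. The differential of the other image then vanishes too, and that image is also stored. $\square$

**Proof of Theorem 3.4.** Let $\Phi_0$ say that $x$ is Boolean, as in the proof of Theorem 3.2(a), that $y=2$, and that $z_1=\dots=z_4=\frac12$. It has exactly two nonnegative solutions: $\xi$, with $x=2$, and $\xi'$, with $x=\frac12$. Both are good.

Use a single unit edge. Place the value edges of $x,y,z_1,\dots,z_4$ on four nodes, with $x$ on $12$, $y$ on $34$ and the $z_i$ across. The square $J=(12\,|\,34)$ is stored by $W(\xi)$. At $W(\xi')$ it has eigenvalues $1,0,-\frac13,-\frac23$ and second eigenvector $(2,2,-1,-1)$. So it is admissible there, with error $1-3/\sqrt{10}>0$.

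Normalize the unit edge to $1$. Let $p$ be the other used entries among the terminal nodes, and let $q$ be the remaining used entries. Write $(p',q')$ for their values at $W(\xi')$. Let $F(p)$ be the energy of $J$ and of the pairs on terminal edges. Let $G(p,q)$ be the energy of all other images of $\mathcal T(\Phi_0)$.

The point $(p',q')$ is an isolated zero of $G$. Indeed, both endpoints of a terminal edge form pairs with a new node of a wire, so their loops agree at any zero of $G$. Near $(p',q')$ the terminal pairs are then stored as well, and Lemma 3.1(b),(c) applies. Choose closed balls $P,P_1$ centred at $p',q'$ such that all images are admissible on $P\times P_1$ and $G$ has no other zero there.

Now take $M$ copies of $\mathcal T(\Phi_0)$ that share only the terminal nodes, and add $J$. This set of distinct images is stored by the intended weights for $\xi$. Its energy is

$$F(p)+\sum_{j=1}^MG(p,q_j).$$

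Consider any minimizer over the compact set $K=P\times P_1^M$. Each $q_j$ minimizes $G(p,\cdot)$, so the $M$ terms are equal. Comparison with $(p',q',\dots,q')$ gives $G(p,q_j)\le F(p')/M$. Hence $(p,q_j)\to(p',q')$ as $M\to\infty$, uniformly over minimizers and over $j$.

Fix $M$ so large that all minimizers are interior to $K$ and have energy at least $F(p')/2>0$. By scale invariance they are local minima of $\mathcal E$. The minimum over $\partial K$ is strictly larger than the minimum over $K$. A trajectory whose normalization starts in $K$, with energy below the minimum over $\partial K$, can therefore never leave $K$.

Disjoint copies of this fixed training set have independent energies and flows. They give the theorem. $\square$

**Proof of Theorem 4.1.** (a) On a compact subset of $\Omega$, Łojasiewicz's inequality gives $\|\nabla\mathcal E\|\ge c\,\mathcal E^\theta$ wherever $\mathcal E$ is small, for some $\theta\in(\frac12,1)$. So eventually $\dot{\mathcal E}\le-c^2\mathcal E^{2\theta}$, and $\mathcal E=O(\tau^{-1/(2\theta-1)})$.

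(b) Use a single unit edge and the system

$$(x_j+\bar x_j)/2=1,\qquad x_{j+1}=x_j\bar x_j\qquad(0\le j<k),$$

where $x_k$ is the constant $1$. Put $K=2^k$. If $x_0=1+\sigma$, all equations but the last determine an analytic curve $\xi(\sigma)$, with $x_j=1-\sigma^{2^j}$ for $1\le j<k$. The last equation fails by $\sigma^K$. So the only solution is $\xi(0)=\mathbf 1$, and it is good.

Normalize the unit edge to $1$ and ignore unused entries. The point $W^*=W(\mathbf 1)$ has three properties.

First, it is an isolated zero of $\mathcal E$, by Lemma 3.1.

Second, $\mathcal E(W(\xi(\sigma)))=O(\sigma^{2K})$. Along this curve only one pentad is not stored, and its weights are within $O(\sigma^K)$ of weights that store it.

Third, $\mathcal E(W)\ge c\|W-W^*\|^2$ near $W^*$ on the hyperplane $x_0=1$. To see this, put $\varepsilon=\sqrt{\mathcal E(W)}$. Then (1) and (2) hold up to $O(\varepsilon)$ for every image. The identities in the proof of Lemma 3.1(c) follow from (1) and (2) by sums, products and divisions. The divisors are $1+\lambda_I$ for squares and pentads, $u_1-u_0$, $u_0$, and $\rho$ in step 4. None of them vanishes at $W^*$. So the equations of the system hold up to $O(\varepsilon)$, and $W=W(\xi(W))+O(\varepsilon)$. Starting from $x_0=1$, the equations give $\xi(W)=\mathbf 1+O(\varepsilon)$, which proves the claim.

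Scale invariance implies that the flow preserves $\|W\|$. We may therefore work on the sphere through $W^*$, since the flow on other spheres differs only by scaling and a constant change of time. Radial projection carries the three properties to this sphere.

By the second and third properties, the Hessian at $W^*$ has a one-dimensional kernel. The analytic Morse lemma with parameters, together with the first property, gives local coordinates $(y,s)$, with $s\in\mathbb R$, in which

$$\mathcal E=\|y\|^2+s^{2L}.$$

Then $\mathcal E\ge c\|W-W^*\|^{2L}$, so the second property gives $L\ge K$. Trajectories starting close enough to $W^*$ stay in this chart and converge to $W^*$, its only critical point.

Put $p=2L-1\ge3$. In these coordinates the flow is a gradient flow for a smooth Riemannian metric. So there are $\alpha,\beta>0$ such that, almost everywhere,

$$\frac{d\|y\|}{d\tau}\le-\alpha\|y\|+\beta|s|^p,\qquad|\dot s|\le\beta\|y\|+\beta|s|^p.$$

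Let $\psi=s-(2\beta/\alpha)\|y\|$. Then $\dot\psi\ge\beta\|y\|-C|s|^p$. While $\psi>0$ we have $s^p\le C'(\psi^p+\|y\|^p)$. In a small enough chart, $\beta\|y\|$ absorbs the term in $\|y\|^p$. Hence $\dot\psi\ge-C''\psi^p$.

Every trajectory that starts near $W^*$ in the open set $\{\psi>0\}$ therefore satisfies $s\ge\psi\ge c(1+\tau)^{-1/(2L-2)}$. It follows that

$$\mathcal E\ge s^{2L}\ge c'(1+\tau)^{-1-1/(L-1)}\ge c'(1+\tau)^{-1-1/(K-1)}.\qquad\square$$
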